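# An elementary proof of the limit law for comparing time varying regression quantiles under shift invariance

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article concerns the squared integrated test (SIT) of Dhar and Wu (2020), which checks whether two time varying quantile regression curves differ only by a horizontal shift. We give a self-contained proof that the SIT statistic is asymptotically normal under the null hypothesis and local alternatives. It covers locally stationary errors and covariates, and the whole original range of bandwidths. It uses no Gaussian approximation, no limit theorem for quadratic forms and no quoted Bahadur representation. Its probabilistic inputs are two classical inequalities for independent sums and the central limit theorem for 1-dependent variables. The centring and variance in the original statement need corrections, which we supply.

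**Keywords:** comparison of curves, hypothesis testing, locally stationary process, $m$-dependence, nonparametric quantile regression.

## 1 Introduction

Regression quantiles were introduced by Koenker and Bassett (1978) to describe how the conditional distribution of a response depends on covariates. Nonparametric estimators followed (Chaudhuri, 1991; Yu and Jones, 1998), and their theory was later carried over to non-stationary time series (Zhou and Wu, 2009; Zhou, 2010; Wu and Zhou, 2017). Dhar and Wu (2020), hereafter DW, applied these estimators to the following problem.

Fix $\tau\in(0,1)$. Two independent samples obey
$$y_{i,s}=x_{i,s}^\top\theta_s(i/n_s)+e_{i,s},\qquad i=1,\dots,n_s,\quad s=1,2,$$
where $x_{i,s}\in\mathbb R^{p_s}$ and the errors have conditional $\tau$-quantile zero. For given vectors $c_s$, put $m_s=c_s^\top\theta_s$. The hypothesis is
$$H_0:\quad m_1(u)=m_2(u+d)\ \text{ on }(0,1-d),\ \text{ for some unknown } d .$$

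The main result of DW, their Theorem 3.1, is the asymptotic normality of the SIT statistic for $H_0$. Their proof quotes from Wu and Zhou (2017) a uniform Gaussian approximation, which rests on a Bahadur representation and a strong invariance principle. It then expands the statistic by arguments of Dette and Wu (2019), splits a Gaussian quadratic form into five pieces, and appeals to de Jong (1987). We know of no other proof. The present article makes three contributions.

The first is a direct route to the limit law. After linearization, the statistic is the integrated square of a process whose dependence range is a few bandwidths. Cutting the integral into intervals gives a 1-dependent sum, and a single covariance formula gives both its mean and its variance.

The second is a proof of the linearization from the model assumptions. It takes one concentration lemma and one calculus lemma, and no result of DW is used.

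The third is a corrected statement. As printed, the theorem of DW cannot hold. Two constants are misprinted, and the centring needs a finite-bandwidth correction in part of the permitted range. Remark 3.1 gives the details.

Several ideas below are borrowed. Blocking is a standard way to treat $L_p$ errors of kernel estimators (Giné et al., 2003; Lopuhaä and Musta, 2018). Zhang and Wu (2012) used $m$-dependent approximation for integrated squared errors in time varying mean regression. Our coupling is of the kind used by Wu (2005) and Berkes et al. (2009). Linearizing a quantile estimator by an oscillation bound and convexity goes back to Bahadur (1966) and Pollard (1991), and the step function estimate in Proposition C.2 follows the idea of Young (1936). Apart from DW, the closest results are Zhou (2010), for one quantile curve, and Dette et al. (2021), for shifts of mean curves. Both use Gaussian approximation. What we add is the control of the increments of the quantile remainder and of its cross term with the linear part.

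Section 2 recalls the test and Section 3 states the theorem. The proof is in Sections A–C. The confidence band of DW and their extension to mutually dependent samples are separate results, and we do not treat them.

## 2 Methodology

As in DW, the derivatives $m_s'$ are positive and bounded away from zero. Let $G_s=m_s^{-1}$, extended by $0$ and $1$ outside the range of $m_s$, and let $g_s=G_s'$. Put
$$d=G_2(m_1(0)),\qquad a_0=m_1(0),\qquad a_1=m_1(1-d).$$
Under $H_0$ we have $G_2-G_1=d$ on $[a_0,a_1]$, so $g_1=g_2$ there.

### 2.1 Local linear quantile estimate

Let $\psi(x)=\tau-\mathbf 1(x\le0)$ and $\varphi(x)=x\psi(x)$. For a kernel $K$ and a bandwidth $b$, let $\hat\theta_s^{(b)}(u)$ be the component $\beta_0$ of any measurably chosen minimizer of
$$\sum_i\varphi\big(y_{i,s}-x_{i,s}^\top\beta_0-(i/n_s-u)\,x_{i,s}^\top\beta_1\big)\,K\Big(\frac{i/n_s-u}{b}\Big).$$
The bias-corrected estimate and its equivalent kernel are
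$$\hat m_s=c_s^\top\big(2\hat\theta_s^{(b_s/\sqrt2)}-\hat\theta_s^{(b_s)}\big),\qquad \bar K(z)=2\sqrt2K(\sqrt2z)-K(z).$$

### 2.2 Basic ideas and the test

Let $H$ be a second kernel and $H_h=h^{-1}H(\cdot/h)$. Following Dette et al. (2006), DW estimate $g_s$ and $G_s$ by
$$\hat g_s(t)=\frac1N\sum_{j=1}^NH_{h_s}\big(\hat m_s(j/N)-t\big),\qquad \hat G_s(t)=\int_{m_s(0)}^t\hat g_s .$$
Put $\hat a_0=\hat m_1(0)$ and $\tilde d=\hat G_2(\hat a_0)$. Let $\hat d$ be the average of $\hat G_2-\hat G_1$ over $[\hat a_0,\hat m_1(1-\tilde d)]$, and put $\hat a_1=\hat m_1(1-\hat d)$. With a trimming constant $\eta>0$, the SIT statistic is
$$T_{n_1,n_2}=\int_{\hat a_0+\eta}^{\hat a_1-\eta}(\hat g_1-\hat g_2)^2\,dt .$$

## 3 Asymptotic Results

Let $(\zeta_{i,1})_{i\in\mathbb Z}$ and $(\zeta_{i,2})_{i\in\mathbb Z}$ be independent i.i.d. sequences, where $\zeta_{i,s}$ collects the covariate and error innovations at time $i$. The variables $x_{i,s}(u)$ and $e_{i,s}(u)$ are fixed measurable functions of $(u,\zeta_{i,s},\zeta_{i-1,s},\dots)$, and the data correspond to $u=i/n_s$. The covariate $x_{i,s}(u)$ is measurable for the $\sigma$-field $\mathcal G_{i,s}$ of the covariate innovations up to time $i$. A star means that $\zeta_{0,s}$ is replaced by an independent copy.

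Throughout, $\|\cdot\|_q$ is the $L^q$ norm, $\chi\in(0,1)$ is fixed, and $C$ is a generic constant. The curves vary with the sample size under local alternatives, so all bounds are understood to be uniform. We keep the labels of DW, list only the parts of their conditions that we use, and omit the index $s$.

- **(A1)** $\theta,\theta',\theta''$ are bounded and $\theta''$ is Lipschitz on $[0,1]$.
- **(A2)** $\mathbb P(e_i(u)\le0\mid\mathcal G_i)=\tau$.
- **(A3)** $\|e_i(u)-e_i^*(u)\|_1\le C\chi^i$ and $\|e_0(u)-e_0(u')\|_1\le C|u-u'|$.
- **(A4)** $\mathbb E\exp(|x_0(u)|/C)\le C$, $\|x_i(u)-x_i^*(u)\|_1\le C\chi^i$ and $\|x_0(u)-x_0(u')\|_2\le C|u-u'|$.
- **(A5)** Given $\mathcal G_i$, the error $e_i(u)$ has a density $f(u,x\mid\mathcal G_i)$ with $f+|\partial_xf|\le C$.
- **(A6)** The eigenvalues of $\Sigma(u)=\mathbb E[f(u,0\mid\mathcal G_0)x_0(u)x_0(u)^\top]$ are at least $1/C$, and $|\partial_uf(u,0\mid\mathcal G_0)|\le C$.
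- **(A7)** The eigenvalues of the long-run covariance matrix $V^2(u)$ of $\big(x_i(u)\psi(e_i(u))\big)_i$ are at least $1/C$.
- **(A8)** $K\ge0$ and $H$ are continuous, even, supported in $[-1,1]$, twice continuously differentiable on that interval, and integrate to one.

With $\rho_n=(n_1b_1^{5/2})^{-1/2}$, the remaining conditions are as follows.

- **(B1)** $h/b\to0$, $\ h/b^2\to\infty$, $\ \log^{4/3}n=o(h\sqrt{nb})$, and $h+(Nh)^{-1}=o(\rho_n)$.
- **(B2)** $d$ stays away from $0$ and $1$.
- **(B3)** $b\to0$ and $nb^4/\log^8n\to\infty$.

Three points of reading should be recorded.

- DW write the last bound of (A6) with a symbol $f^{(1)}$ that they do not define. Their (A5) already bounds the derivative in $x$, so we read it as the time derivative. Its only role here is that, with (A4), it makes $\Sigma$ Lipschitz. The expansions of DW use this regularity too, and Zhou (2010, condition (A1)) assumes its analogue explicitly.
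- Our (A8) includes the Epanechnikov kernel, as DW intend. The sign of $K$, which makes the objective convex, is implicit in DW.
- DW's (B1) has further restrictions, including ones on rates $\pi_{n,s}$ and $\Theta_{n,s}$. We do not need them.

To state the result, let $I=[a_0+\eta,a_1-\eta]$ and
$$M_s^2=c_s^\top\Sigma_s^{-1}V_s^2\Sigma_s^{-1}c_s,\qquad \check g_s=(M_s\circ G_s)\,g_s^2,\qquad Q(y)=\int\bar K'(z)\bar K'(z+y)\,dz .$$
Define
$$\check V_s=\int Q^2\int_I\frac{\check g_s^4}{g_s},\qquad \check V_{12}(\gamma)=\int_I\check g_1^2\check g_2^2\int Q(g_1y)\,Q(\gamma g_2y)\,dy\,dt .$$
These are the constants of DW. To see this, substitute $t=m_s(u)$ and use $\int yH'(y)\,dy=-1$ and $\int[\int\bar K'(x)\bar K'(rx+y)\,dx]^2dy=\int Q(y)Q(ry)\,dy$. Finally, put
$$\check B_s=Q(0)\int_I\check g_s^2,\qquad B_{n,s}=\int_I\check g_s^2(t)\iint H(y)H(y')\,Q\Big(\frac{h_s}{b_s}g_s(t)(y-y')\Big)\,dy\,dy'\,dt .$$

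**Theorem 3.1.** *Assume (A1)–(A8) and (B1)–(B3). Let $n_1/n_2\to\gamma_0$ and $b_1/b_2\to\gamma_1$ with $\gamma_0,\gamma_1\in(0,\infty)$. Let $\eta\to0$ with $\eta^{-1}=O(\log(n_1+n_2))$. Suppose that $g_1-g_2=\rho_n\kappa$ on the common range of $m_1$ and $m_2$, with $\kappa$ bounded. Put*
$$\gamma_n=\frac{n_1b_1^3}{n_2b_2^3},\qquad V_T=2\check V_1+2\gamma_0^2\gamma_1^5\check V_2+4\gamma_0\gamma_1^3\check V_{12}(\gamma_1).$$
*Then $V_T$ is bounded away from $0$ and $\infty$, and*
$$V_T^{-1/2}\Big\{n_1b_1^{5/2}\,T_{n_1,n_2}-b_1^{-1/2}(B_{n,1}+\gamma_nB_{n,2})-\int_I\kappa^2\Big\}\Rightarrow N(0,1).$$

The null hypothesis is the case $\kappa=0$. We standardize because $V_T$ depends on the sample sizes through $I$ and the curves.

**Remark 3.1.** The statement differs from the printed one in two ways.

(i) *Misprints.* The printed $\check B_s$ contains the factor $(\int H')^2=0$. Under $H_0$ this would give a centred normal limit for a non-negative statistic. Our $\check B_s$ is what DW's calculation of $\mathbb E(A_{1,a})$ gives when $\int H'$ is replaced by $\int yH'(y)\,dy$. The printed $V_T$ also lacks the factor $2$ in its first two terms, although that factor appears in their calculation of $\mathrm{Var}(A_{1,b})$.

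(ii) *Centring.* DW centre at $b_1^{-1/2}(\check B_1+\gamma_0\gamma_1^3\check B_2)$. By Theorem 3.1, this is valid exactly when it differs from our centring by $o(1)$. So the theorem gives their assertion, with the misprints corrected, in every case where it is true.

To see when that happens, note that
$$Q(0)-Q(y)=\tfrac12\int\big(\bar K'(z+y)-\bar K'(z)\big)^2dz .$$
This is always $O(|y|)$, and it has exact order $y^2$ near zero if $K'$ is continuous on $\mathbb R$. Hence their centring is valid if $\gamma_n-\gamma_0\gamma_1^3=o(b_1^{1/2})$ and $h_s=o(b_s^{3/2})$. For continuous $K'$, the second requirement relaxes to $h_s=o(b_s^{5/4})$.

It is not always valid. Take $K'$ continuous, $H\ge0$, $n_s=N=n$, $b_s=n^{-2/9}$ and $h_s=n^{-1/4}$. All the explicit bandwidth conditions of DW hold, but the two centrings differ by a quantity of order $n^{1/18}$.

## A Sketch of the Proof of Theorem 3.1

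We write $\hat g_s=g_s+X_s+R_s$, where $X_s(t)$ is a weighted sum of the quantile scores within $O(b)$ of $G_s(t)$. Section B shows that $\int_I(X_1-X_2)^2$ is, up to a negligible error, a sum of about $1/b$ small 1-dependent terms.

Section C shows that $R_s$ can be ignored. Two points need care. First, $\hat g_s$ differentiates at scale $h$, so a uniform bound on the remainder of $\hat m_s$ is magnified by $1/h$. We avoid this loss by bounding the increments of that remainder. Second, $X_s$ exceeds $\rho_n$ by a factor $b^{-1/4}$, so $R_s=o_p(\rho_n)$ does not dispose of $\int X_sR_s$. For this we split $R_s$ into a function with a small primitive, a change of time, and a smaller term.

We quote three results. In each, $C$ is an absolute constant.

- *Bernstein's inequality.* If $U_i$ are independent and $|U_i|\le D$, then $|\sum(U_i-\mathbb EU_i)|\le C\{(x\sum\mathbb EU_i^2)^{1/2}+Dx\}$ with probability at least $1-2e^{-x}$.
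- *The Marcinkiewicz–Zygmund inequality.* If $U_i$ are independent and centred, then $\|\sum U_i\|_6^2\le C\sum\|U_i\|_6^2$.
- *The 1-dependent central limit theorem* (Chen and Shao, 2004, Theorem 2.6). If $U_j$ are centred and 1-dependent with $\mathrm{Var}\sum U_j=1$, then the Kolmogorov distance between the law of $\sum U_j$ and $N(0,1)$ is at most $C\sum\mathbb E|U_j|^3$.

## B Proof of Theorem 3.1

### B.1 Notation and elementary estimates

We drop $s$ when only one sample is involved. Put $u_i=i/n$ and
$$\ell=\log n,\quad \epsilon=(nb)^{-1/2},\quad \sigma=\epsilon/b,\quad \rho=\sigma b^{1/4},\quad \lambda=\sigma\ell,\quad \delta=\epsilon\ell+b^2 .$$
Here $\epsilon$ and $\sigma$ are the noise levels of $\hat m$ and $\hat g$, and $\delta$ and $\lambda$ will bound their uniform errors. Each quantity has the same order in both samples, and $\rho=\rho_n$ in the first.

Condition (B1) gives $b^2=o(\rho)$, and (B3) gives $\sigma\ell^4=o(b^{1/2})$. Together with the lower bounds on $h$, these imply for large $n$ that
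$$n^{-1/4}\le b\le n^{-2/13},\qquad \lambda^3=o(\rho^2),\qquad \delta=o(h),\qquad \delta\le b^{3/2},\qquad b^3\le\delta^{3/2}\le\epsilon. \tag{1}$$

We write $U\lesssim a$ if, with probability tending to one, $|U|\le Ca$ simultaneously for all values of the arguments. We write $U\prec a$ if $U\lesssim\ell^Ca$. By (1), any positive power of $b$ absorbs these logarithms.

*The range of integration.* Integrating $g_1-g_2=\rho_n\kappa$ gives
$$G_2-G_1=d+O(\rho)\quad\text{on }[a_0,a_1]. \tag{2}$$
This includes the case $m_2(1)<a_1$, because $G_2-G_1$ then decreases to $d$ on $[m_2(1),a_1]$. Let $I^+=[a_0+\eta/2,a_1-\eta/2]$. By (2), both $G_s(I^+)$ lie in $[\eta/C,1-\eta/C]$. Since $b=o(\eta)$, the smoothing windows around these points stay inside $[b,1-b]$.

*Coupling.* For $k\ge1$, compute $(\tilde x_i,\tilde e_i)$ like $(x_i,e_i)$, after replacing all $\zeta_j$ with $j\le i-k$ by independent copies. Use fresh copies for each $i$. The law of each pair is unchanged, and groups of new pairs are independent when their indices are at least $k$ apart. Replacing the innovations one at a time, (A3) and (A4) give
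$$\|(x_i,e_i)-(\tilde x_i,\tilde e_i)\|_1\le C\chi^k. \tag{3}$$

*The scores.* Put $Y_i(u)=c^\top\Sigma(u)^{-1}x_i(u)\psi(e_i(u))$ and $Y_i=Y_i(u_i)$. These variables are centred and have bounded moments of every order.

Suppose that two covariate–error pairs are at $L^1$ distance $\iota$. By (A5),
$$\mathbb P(\psi(e)\ne\psi(e'))\le\mathbb P(|e|\le\iota^{1/2})+\mathbb P(|e-e'|\ge\iota^{1/2})\le C\iota^{1/2}.$$
Hölder's inequality then gives $\|x\psi(e)-x'\psi(e')\|_2\le C\iota^{1/5}$. Apply this to a change of $u$, and to the coupling with $k=|i-j|$. We obtain
$$\|Y_i(u)-Y_i(u')\|_2\le C|u-u'|^{1/5},\qquad |\mathrm{Cov}(Y_i(u),Y_j(u'))|\le C\chi^{|i-j|/5}. \tag{4}$$
In particular, $M^2(u)=\sum_j\mathrm{Cov}(Y_0(u),Y_j(u))$ is bounded and uniformly continuous.

From now on, fix $k=O(\ell)$ so large that (3) is at most $n^{-20}$. The coupled scores then satisfy $\|Y_i-\tilde Y_i\|_2\le Cn^{-4}$.

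*The linear term.* Define
$$\mathcal K_t(z)=\int H(y)\,\bar K'\Big(z-\frac hb g(t)y\Big)dy,\qquad X(t)=\frac{g(t)^2}{nb^2}\sum_i\mathcal K_t\Big(\frac{u_i-G(t)}b\Big)Y_i .$$
The functions $\mathcal K_t$ are supported in $[-2,2]$ and have uniformly bounded variation. They tend to $\bar K'$ in $L^2$, uniformly in $t$. They are also Lipschitz in $t$, as the substitution $y\mapsto y/g(t)$ shows.

For a bounded deterministic function $F$, the coefficient of each $Y_i$ in $\int_IXF$ is $O(\sup|F|/(nb))$. So (4) gives
$$\Big\|\int_IXF\Big\|_2\le C\sigma b^{1/2}\sup|F|=o(\rho)\sup|F|. \tag{5}$$

Section C uses only this subsection. It proves that $\hat m-m\lesssim\delta$ on $[0,1]$, and that $R=\hat g-g-X$ satisfies
$$X\lesssim\lambda\ \text{ on }I^+,\qquad \sup_{I^+}|R|=o_p(\rho),\qquad \int_IXR=o_p(\rho^2). \tag{6}$$

### B.2 Proof of the theorem

**Step 1: the endpoints.** Since $\hat m-m\lesssim\delta=o(h)$, the integral $\int_{m(0)}^tH_h(\hat m(j/N)-y)\,dy$ equals $\mathbf 1(m(j/N)\le t)$ unless $m(j/N)$ is within $2h$ of $t$ or of $m(0)$. It is bounded in every case. Hence $\hat G-G\lesssim h+1/N\le\rho$ on $\mathbb R$.

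The functions $m_s$ and $G_s$ are Lipschitz. So (2) shows in turn that $\hat a_0-a_0$, $\tilde d-d$, $\hat d-d$ and $\hat a_1-a_1$ are all $\lesssim\rho$. By (6), $\hat g_1-\hat g_2\lesssim\lambda$ on $I^+$. Replacing the random interval in $T_{n_1,n_2}$ by $I$ therefore costs $\lesssim\lambda^2\rho=o(\rho^2)$.

**Step 2: the remainder.** Square the identity
$$\hat g_1-\hat g_2=(X_1-X_2)+\rho_n\kappa+(R_1-R_2)$$
and integrate over $I$. By (5), $\rho_n\int_IX_s\kappa=o_p(\rho^2)$. Since the samples are independent, (5) applied conditionally gives the same bound for $\int_IX_1R_2$ and $\int_IX_2R_1$. All other terms containing an $R_s$ are covered by (6). Thus
$$\rho_n^{-2}T_{n_1,n_2}=b_1^{-1/2}\int_I\Xi^2+\int_I\kappa^2+o_p(1),\qquad \Xi=\frac{X_1-X_2}{\sigma_1}. \tag{7}$$

**Step 3: the covariance and the mean.** Let $u\in[b,1-b]$ with $|u-u_i|\le1/n$. Comparing $Y_j$ with $Y_j(u)$ for $|j-i|\le k$, we get from (4) that
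$$\sum_j\mathrm{Cov}(Y_i,Y_j)=M^2(u)+O(n^{-1/6}).$$
In the double sum for $\mathrm{Cov}(X(t),X(t'))$, evaluate the second weight at $u_i$ instead of $u_j$. Then replace the sum over $i$ by an integral. By bounded variation and (4), the resulting changes of weights cost $O(\sigma^2\epsilon^2)$. Hence
$$\frac{\mathrm{Cov}(X(t),X(t'))}{\sigma^2}=g(t)^2g(t')^2\int\mathcal K_t(z)\,\mathcal K_{t'}\Big(z+\frac{G(t)-G(t')}b\Big)M^2(G(t)+bz)\,dz+O(n^{-1/6}). \tag{8}$$

Put $t'=t$ and integrate over $I$. For fixed $z$, the function $g(t)\{M^2(G(t)+bz)-M^2(G(t))\}$ has the primitive $\int_{G(t)}^{G(t)+bz}M^2=O(b)$. The factor $g(t)^3\mathcal K_t(z)^2$ is bounded and Lipschitz. Integration by parts therefore lets us replace $M^2(G(t)+bz)$ by $M^2(G(t))$ at cost $O(b)$.

Now $\int_I\check g_s^2\int\mathcal K_{s,t}^2\,dz\,dt=B_{n,s}$, $\ \sigma_2^2/\sigma_1^2=\gamma_n$, and $n^{-1/6}=o(b^{1/2})$. It follows that
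$$\mathbb E\int_I\Xi^2=B_{n,1}+\gamma_nB_{n,2}+o(b^{1/2}). \tag{9}$$
Formula (8) also gives, uniformly in $t\in I$ and bounded $y$,
$$\mathrm{Cov}(\Xi(t),\Xi(t+b_1y))=\Gamma(t,y)+o(1),\qquad \Gamma=\check g_1^2\,Q(g_1y)+\gamma_0\gamma_1^3\,\check g_2^2\,Q(\gamma_1g_2y). \tag{10}$$

**Step 4: the variance and the limit law.** Replace every $Y_i$ in $\Xi$ by $\tilde Y_i$. This changes $\Xi(t)$ by $O(n^{-3})$ in $L^2$, so (7), (9) and (10) remain true. Both $G_s$ increase at a rate bounded below. Hence there is a constant $C_1$ such that, for every $t_0$, the families $\{\Xi(t):t\le t_0\}$ and $\{\Xi(t):t\ge t_0+C_1b_1\}$ are independent. Enlarge $C_1$ so that $\Gamma$ vanishes for $|y|>C_1$.

Each $\Xi(t)$ is a combination of $O(nb)$ scores with coefficients $O(\epsilon)$. The joint cumulant of four scores vanishes unless they come from one sample and their indices lie within $3k$ of one another. Fourth cumulants of $\Xi$ are therefore $O(k^3\epsilon^2)=o(1)$, and
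$$\mathrm{Cov}(\Xi(t)^2,\Xi(t')^2)=2\,\mathrm{Cov}(\Xi(t),\Xi(t'))^2+o(1).$$
Integrate this over $|t-t'|\le C_1b_1$ and use (10):
$$\mathrm{Var}\Big(b_1^{-1/2}\int_I\Xi^2\Big)=2\int_I\int\Gamma(t,y)^2\,dy\,dt+o(1)=V_T+o(1).$$
The last equality follows by expanding the square. The function $\Gamma$ is bounded, and by (A7) it is bounded away from zero for small $|y|$. So $V_T$ is bounded away from $0$ and $\infty$.

Cut $I$ into $O(1/b)$ consecutive intervals $I_j$ of length $C_1b_1$, the last possibly shorter. The variables
$$U_j=b_1^{-1/2}\int_{I_j}(\Xi^2-\mathbb E\Xi^2)$$
are 1-dependent. Applying the Marcinkiewicz–Zygmund inequality to each residue class of indices modulo $k$ gives $\|\Xi(t)\|_6\le Ck$. Hence $\|U_j\|_3\le Cb^{1/2}k^2$, and
$$\sum_j\mathbb E|U_j|^3\le Cb^{1/2}k^6\to0 .$$
The 1-dependent central limit theorem gives $V_T^{-1/2}\sum_jU_j\Rightarrow N(0,1)$. With (7) and (9), this proves the theorem. $\square$

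## C Technical propositions for proving Theorem 3.1

We work with one sample. The first lemma supplies all the uniform probability bounds.

**Lemma C.1.** *Let $\vartheta$ range over a subset of a fixed Euclidean ball. For $1\le i\le n$, let $F_i(\vartheta)$ be a sum of at most four terms $a^\top x_i\,\psi(e_i-v^\top x_i)$. Here $a$ and $v$ are deterministic functions of $(i,\vartheta)$, bounded by $C$ and $Cn$-Lipschitz in $\vartheta$. Then*
$$\sum_i(F_i-\mathbb EF_i)\lesssim\ell\Big(\sum_i\mathbb EF_i^2\Big)^{1/2}+\ell^3 .$$
*The bound holds simultaneously for all ways of replacing the individual occurrences of $\psi(0)$ in $\sum_i F_i$ by numbers in $[\tau-1,\tau]$.*

*Proof.* Take an $n^{-4}$-net of polynomial size. Let $\tilde F_i$ be $F_i$ evaluated at the nearest net point and at $(\tilde x_i,\tilde e_i)$, multiplied by $\mathbf 1(|\tilde x_i|\le C_2\ell)$. Let $J_i$ indicate that one of the arguments of $\psi$ in $\tilde F_i$ lies in $[-1/n,1/n]$. By (A5), $\mathbb EJ_i\le C/n$.

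Take $C_2$ large. Outside an event of probability $n^{-10}$, we then have $|\tilde x_i|\le C_2\ell$ and $|(x_i,e_i)-(\tilde x_i,\tilde e_i)|\le n^{-3}$ for all $i$. Corresponding arguments of $\psi$ in $F_i$ and $\tilde F_i$ then differ by less than $1/n$. Whatever values are given to $\psi(0)$,
$$|F_i-\tilde F_i|\le C/n+C\ell J_i .$$
It follows that $\sum\mathbb E|F_i-\tilde F_i|^q\le C\ell^q$ for $q=1,2$.

Apply Bernstein's inequality with $x=C\ell$ to each residue class modulo $k$, and take a union bound over the classes and the net. This gives
$$\sum_i(\tilde F_i-\mathbb E\tilde F_i)\lesssim\Big(k\ell\sum_i\mathbb E\tilde F_i^2\Big)^{1/2}+k\ell^2,\qquad \sum_iJ_i\lesssim k\ell .$$
Since $k=O(\ell)$, the lemma follows. $\square$

The next result linearizes $\hat m$. Put $\xi(u)=(nb)^{-1}\sum_i\bar K((u_i-u)/b)\,Y_i$.

**Proposition C.1.**

*(i) On $[0,1]$, $\hat m-m\lesssim\delta$.*

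*(ii) On $[b,1-b]$, $\hat m=m+\mu+\xi+r$. The function $\mu$ is deterministic, $O(b^3)$ and $Cb^2$-Lipschitz, and*
$$r\prec\epsilon\delta^{1/2},\qquad r(u)-r(u')\prec\sigma b^{1/2}h\quad\text{for }|u-u'|\le Ch .$$

*(iii) On $[b,1-b]$, $\ \xi\lesssim\lambda b$, $\ \xi'\lesssim\lambda$, and $\xi'(u)-\xi'(u')\lesssim\lambda(|u-u'|/b)^{1/2}+b^2$.*

*Proof.* We first treat $\hat\theta^{(b)}$. Put
$$z_i=\frac{u_i-u}{b},\qquad P(z)=(I_p,\ zI_p)^\top,\qquad q(u,z)=\theta(u+bz)-\theta(u)-bz\theta'(u).$$
In the parameter $\beta=(\beta_0-\theta(u),\,b\beta_1-b\theta'(u))$, the $i$th residual is $e_i-v_i^\top x_i$, where $v_i=P(z_i)^\top\beta-q(u,z_i)$. The subgradients of the convex objective are the vectors $-nb\,S(u,\beta)$, where
$$S(u,\beta)=\frac1{nb}\sum_iK(z_i)P(z_i)\,x_i\,\psi(e_i-v_i^\top x_i)$$
and each $\psi(0)$ ranges over $[\tau-1,\tau]$. Write
$$S(u,\beta)=W(u)-A(u)\beta+B(u)+\mathcal E(u,\beta).$$
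Here $W$ is the same sum with every $v_i=0$, and
$$A(u)=\int K(z)P(z)\Sigma(u+bz)P(z)^\top dz,\qquad B(u)=\int K(z)P(z)\Sigma(u+bz)q(u,z)\,dz .$$
The integrals run over $u+bz\in[0,1]$. This set contains $[0,1]$ or $[-1,0]$, so $A$ is uniformly positive definite. Also $B=O(b^2)$.

*The error $\mathcal E$.* Let $D_i(v)=x_i\{\psi(e_i-v^\top x_i)-\psi(e_i)\}$. Conditioning on $\mathcal G_i$ and using (A5) gives
$$\mathbb E|D_i(v)-D_i(v')|^2\le C|v-v'|,$$
$$\big|\mathbb E\{D_i(v)-D_i(v')\}+\Sigma(u_i)(v-v')\big|\le C(|v|+|v'|)\,|v-v'| .$$
Up to a Riemann sum error $O(\epsilon^2)$,
$$\mathcal E=\frac1{nb}\sum_iK(z_i)P(z_i)\{D_i(v_i)+\Sigma(u_i)v_i\}.$$

Let $|\beta|,|\beta'|\le C_3\delta$ and $|u-u'|\le Ch$, and put $\Lambda=|\beta-\beta'|+\delta h/b$. Only $O(nb)$ indices contribute, and for them $v_i=O(\delta)$. Passing from $(u,\beta)$ to $(u',\beta')$ changes $v_i$ by $O(\Lambda)$ and $K(z_i)P(z_i)$ by $O(h/b)$.

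By Lemma C.1, $\mathcal E\prec\epsilon\delta^{1/2}+\delta^2+\epsilon^2$, and its increment is $\prec\epsilon\Lambda^{1/2}+\delta\Lambda+\epsilon^2$. Since $\delta^{3/2}\le\epsilon$ and $\epsilon^2\le\Lambda\le C\delta$, these bounds reduce to
$$\mathcal E(u,\beta)\prec\epsilon\delta^{1/2},\qquad \mathcal E(u,\beta)-\mathcal E(u',\beta')\prec\epsilon\Lambda^{1/2}. \tag{11}$$
The lemma also gives $W\lesssim\epsilon\ell$ and $W(u)-W(u')\prec\delta h/b$.

*Proof of (i).* For large $C_3$, these bounds give $\beta^\top S(u,\beta)<0$ on the sphere $|\beta|=C_3\delta$, for all $u$, with probability tending to one. By convexity, every minimizer $\hat\beta(u)$ lies inside that sphere. Applying this at both bandwidths proves (i).

*Proof of (ii).* At a minimizer, some subgradient vanishes. Therefore
$$\hat\beta=A^{-1}\{W+B+\mathcal E(u,\hat\beta)\}. \tag{12}$$
Let $\nu=\int z^2K$, and note that $q(u,z)=\int_0^{bz}(bz-y)\theta''(u+y)\,dy$. On $[b,1-b]$, it follows that $A$ is $C$-Lipschitz, $B$ is $Cb^2$-Lipschitz, and
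$$A=\mathrm{diag}(\Sigma,\nu\Sigma)+O(b),\qquad B=\big(\tfrac12\nu b^2\,\Sigma\theta'',\ 0\big)+O(b^3).$$

Take $\beta=\hat\beta(u)$ and $\beta'=\hat\beta(u')$. Subtracting the two instances of (12) gives $\Lambda\prec\delta h/b+\epsilon\Lambda^{1/2}$. Hence $\Lambda\prec\delta h/b+\epsilon^2\prec h^2/b$. By (11), the increment of $\mathcal E(u,\hat\beta(u))$ is $\prec\epsilon hb^{-1/2}=\sigma b^{1/2}h$.

Multiply (12) by the Lipschitz row vector $L=(c^\top,0)A^{-1}=(c^\top\Sigma^{-1},0)+O(b)$. This gives
$$c^\top\hat\theta^{(b)}-m=LB+\frac1{nb}\sum_iK(z_i)Y_i+r^{(b)},$$
where
$$r^{(b)}=L\mathcal E+\frac1{nb}\sum_iK(z_i)\{LP(z_i)-c^\top\Sigma(u_i)^{-1}\}\,x_i\psi(e_i).$$
The coefficients in the last sum are $O(b)$ and $C$-Lipschitz in $u$. By Lemma C.1, that term is $\prec\epsilon b\le\epsilon\delta^{1/2}$, and its increments are $\prec\epsilon h$. So $r^{(b)}$ obeys both bounds in (ii).

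Finally, $LB=\frac12\nu b^2m''+O(b^3)$ is $Cb^2$-Lipschitz. Combining the bandwidths $b/\sqrt2$ and $b$ cancels the $b^2$ term and turns $K$ into $\bar K$. This proves (ii).

*Proof of (iii).* Lemma C.1 gives $\xi\lesssim\epsilon\ell=\lambda b$. Let $\Pi(u)=\sum_{u_i\le u}Y_i$. With pairs of design points as parameters, the lemma also gives
$$\Pi(u)-\Pi(u')\lesssim\ell\,(n|u-u'|)^{1/2}+\ell^3 .$$
Summation by parts gives
$$\xi'(u)=\frac1{nb^2}\int\Pi(u+bz)\,d\bar K'(z),$$
where $d\bar K'$ is a finite signed measure on $[-1,1]$ of total mass zero. Both bounds on $\xi'$ follow, because $\ell^3/(nb^2)\le b^2$. $\square$

To pass from $\hat m$ to $\hat g$, we use a deterministic lemma.

**Lemma C.2.** *Let $1/C\le\alpha\le C$ and $J=[u-2h/\alpha,\,u+2h/\alpha]$. On $J$, let $f(v)=\alpha(v-u)+\Delta(v)$, where $\Delta$ is $\omega$-Lipschitz, $|\Delta|\le\omega h$, and $\omega\le\min(1,\alpha)/2$. Then*
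$$\frac1N\sum_{j/N\in J}H_h(f(j/N))=\frac1\alpha-\frac1{\alpha^2}\int H(y)\,\Delta'(u+hy/\alpha)\,dy+O\big(\omega^2+(Nh)^{-2}\big).$$

*Proof.* Put $F=H_h\circ f$ and $F_0(v)=H_h(\alpha(v-u))$. Both vanish near the ends of $J$, and $|F-F_0|\le C\omega/h$. Therefore
$$1=\int Ff'=\alpha\int F+\int F_0\Delta'+O(\omega^2).$$
This is the claim with $\int F$ in place of the sum.

It remains to bound the Riemann sum error. Write $\mathrm{TV}$ for total variation. The sum for $F_0$ is a trapezoidal rule, so its error is at most $\mathrm{TV}(F_0')/N^2\le C(Nh)^{-2}$. The error for $F-F_0$ is at most $N^{-1}\int|F'-F_0'|$, and
$$\int|F'-F_0'|\le\omega\int|H_h'(f)|+\alpha\int\big|H_h'(f(v))-H_h'(\alpha(v-u))\big|\,dv\le C\omega/h .$$
Here the last integrand is at most the variation of $H_h'$ within distance $\omega h$ of $\alpha(v-u)$, and $\mathrm{TV}(H_h')\le Ch^{-2}$. Finally, $\omega/(Nh)\le\omega^2+(Nh)^{-2}$. $\square$

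**Proposition C.2.** *The three bounds in (6) hold.*

*Proof.* Put
$$Z(t)=-g(t)^2\int H(y)\,(\mu+\xi)'\big(G(t)+hg(t)y\big)\,dy .$$
Then $Z-X$ is deterministic and $O(b^2)=o(\rho)$. By (5), it suffices to prove (6) with $Z$ and $\hat g-g-Z$ in place of $X$ and $R$. Proposition C.1 gives
$$Z\lesssim\lambda,\qquad Z(t)-Z(t')\lesssim\lambda(|t-t'|/b)^{1/2}+b^2. \tag{13}$$

Let $\tilde m=m+\mu+\xi$. Then $\tilde m-m\lesssim\lambda b$ and $\tilde m'-m'\lesssim\lambda$. So $\tilde m$ is increasing with probability tending to one, and $\phi=m\circ\tilde m^{-1}$ satisfies
$$\phi(t)-t\lesssim\lambda b,\qquad \phi'-1\lesssim\lambda. \tag{14}$$
Define $\tilde g$ like $\hat g$, with $\tilde m$ in place of $\hat m$ and the sum restricted to $j/N\in[b,1-b]$.

For $t\in I^+$, take $u=\tilde m^{-1}(t)$ and $\alpha=m'(u)$. Thus $u=G(\phi(t))$ and $1/\alpha=g(\phi(t))$. Both $\hat m$ and $\tilde m$ are within $o(h)$ of $m$, so only the points $j/N\in J$ contribute to $\hat g(t)$ and $\tilde g(t)$.

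Apply Lemma C.2 to $f=\tilde m-t$, with $\omega=C\lambda$. The part $m'-\alpha$ of $\Delta'$ contributes $O(h^2)$, because $H$ is even and $m''$ is Lipschitz. Since $h+(Nh)^{-1}\le\lambda$,
$$\tilde g-(g+Z)\circ\phi\lesssim\lambda^2 .$$
Consequently $\hat g-g-Z=R^{(1)}+R^{(2)}+R^{(3)}$, where
$$R^{(1)}=\hat g-\tilde g,\qquad R^{(2)}=Z\circ\phi-Z,\qquad R^{(3)}\lesssim\lambda^2+\lambda b .$$
We show that each term is uniformly $o_p(\rho)$ and that its integral against $Z$ is $o_p(\rho^2)$. For $R^{(3)}$, both claims follow from $Z\lesssim\lambda$ and (1).

*The change of time $R^{(2)}$.* By (13) and (14), $R^{(2)}\lesssim\lambda^{3/2}+b^2=o(\rho)$. Substituting $t'=\phi(t)$ and using (14) gives
$$\int_I(Z\circ\phi)^2-\int_IZ^2\lesssim\lambda^3=o(\rho^2).$$
The identity $2ZR^{(2)}=(Z\circ\phi)^2-Z^2-(R^{(2)})^2$ now gives the second claim.

*The quantile remainder $R^{(1)}$.* We have $r\prec\sigma b\delta^{1/2}\le\sigma\delta\le\sigma h$. So Lemma C.2 also applies to $f=\tilde m+r(u)-t$, with $\omega\prec\sigma$. Adding the constant $r(u)$ does not change the main term of that lemma. By Proposition C.1(ii), replacing $r(u)$ by $r(j/N)$ changes the sum by $\prec\sigma b^{1/2}$. Hence
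$$R^{(1)}\prec\sigma^2+\sigma b^{1/2}\prec\sigma b^{1/2}=\rho b^{1/4}.$$

On $I^+$, a primitive of $R^{(1)}$ is
$$-\frac1N\sum_{j/N\in[b,1-b]}\ \int_{\tilde m(j/N)-t}^{\hat m(j/N)-t}H_h .$$
Only the $O(Nh)$ terms with $j/N\in J$ are non-zero, and each is $O(\sup|r|/h)$. This primitive is therefore $\prec\epsilon\delta^{1/2}\le\sigma b^{7/4}$.

Cut $I$ into $O(b^{-7/6})$ intervals of length at most $b^{7/6}$. On each, write $Z$ as its value at the left endpoint plus an error, which is $\prec\sigma b^{1/12}$ by (13). Use the primitive for the constant parts and the uniform bound on $R^{(1)}$ for the errors:
$$\int_IZR^{(1)}\prec b^{-7/6}\cdot\sigma\cdot\sigma b^{7/4}+\sigma b^{1/12}\cdot\sigma b^{1/2}=2\rho^2b^{1/12}.$$
This is $o_p(\rho^2)$, which completes the proof. $\square$

## References

Bahadur, R. R. (1966). A note on quantiles in large samples. *Annals of Mathematical Statistics*, 37:577–580.

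Berkes, I., Hörmann, S., and Schauer, J. (2009). Asymptotic results for the empirical process of stationary sequences. *Stochastic Processes and their Applications*, 119:1298–1324.

Chaudhuri, P. (1991). Nonparametric estimates of regression quantiles and their local Bahadur representation. *Annals of Statistics*, 19:760–777.

Chen, L. H. Y. and Shao, Q.-M. (2004). Normal approximation under local dependence. *Annals of Probability*, 32:1985–2028.

de Jong, P. (1987). A central limit theorem for generalized quadratic forms. *Probability Theory and Related Fields*, 75:261–277.

Dette, H., Dhar, S. S., and Wu, W. (2021). Identifying shifts between two regression curves. *Annals of the Institute of Statistical Mathematics*, 73:855–889.

Dette, H., Neumeyer, N., and Pilz, K. F. (2006). A simple nonparametric estimator of a strictly monotone regression function. *Bernoulli*, 12:469–490.

Dette, H. and Wu, W. (2019). Detecting relevant changes in the mean of nonstationary processes—a mass excess approach. *Annals of Statistics*, 47:3578–3608.

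Dhar, S. S. and Wu, W. (2020). Comparing time varying regression quantiles under shift invariance. arXiv:2011.06333. All comparisons above refer to the arXiv text with this title.

Giné, E., Mason, D. M., and Zaitsev, A. Yu. (2003). The $L_1$-norm density estimator process. *Annals of Probability*, 31:719–768.

Koenker, R. and Bassett, G. (1978). Regression quantiles. *Econometrica*, 46:33–50.

Lopuhaä, H. P. and Musta, E. (2018). Central limit theorems for the $L_p$-error of smooth isotonic estimators. arXiv:1805.12430.

Pollard, D. (1991). Asymptotics for least absolute deviation regression estimators. *Econometric Theory*, 7:186–199.

Wu, W. and Zhou, Z. (2017). Nonparametric inference for time-varying coefficient quantile regression. *Journal of Business & Economic Statistics*, 35:98–109.

Wu, W. B. (2005). Nonlinear system theory: another look at dependence. *Proceedings of the National Academy of Sciences*, 102:14150–14154.

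Young, L. C. (1936). An inequality of the Hölder type, connected with Stieltjes integration. *Acta Mathematica*, 67:251–282.

Yu, K. and Jones, M. C. (1998). Local linear quantile regression. *Journal of the American Statistical Association*, 93:228–237.

Zhang, T. and Wu, W. B. (2012). Inference of time-varying regression models. *Annals of Statistics*, 40:1376–1402.

Zhou, Z. (2010). Nonparametric inference of quantile curves for nonstationary time series. *Annals of Statistics*, 38:2187–2217.

Zhou, Z. and Wu, W. B. (2009). Local linear quantile estimation for nonstationary time series. *Annals of Statistics*, 37:2696–2729.
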